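# A Short Proof That Functions of $k$ Terms Are Properly Learnable under Smooth Distributions

Claude

*Autonomous unpublished manuscript*

Sakai, Takimoto, and Maruoka proved that, for constant $k$, Boolean functions of $k$ terms are properly learnable in polynomial time under smooth distributions. We give a short, self-contained proof of this theorem. The target terms divide the literals into at most $2^k$ blocks. Starting from $k$ terms that contain every literal, we show that whole blocks can be deleted for as long as the hypothesis is inaccurate, so a constant number of deletion steps suffices. The outer function is never decomposed or modified. Consequently the theorem also holds when the outer function is prescribed.

## 1. INTRODUCTION

In the PAC model of Valiant (1984), a single term is learned by elimination: one starts with all the literals and deletes those that a positive example falsifies. The problem becomes much harder when the target is a composition $g(t_1,\dots,t_k)$ of a Boolean function $g$ with $k$ terms, because the label of an example does not tell which terms it satisfies. Let $\mathscr T_n$ be the class of terms over $n$ variables, and $\mathscr G_k$ the class of all Boolean functions of $k$ variables. For $\mathscr G\subseteq\mathscr G_k$, write $\mathscr G\circ\mathscr T_n^k$ for the class of these compositions with $g\in\mathscr G$, and put $\mathscr F_{k\text{-term}}=\mathscr G_k\circ\mathscr T_n^k$. A learner is *proper* if its hypothesis belongs to the class being learned.

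Pitt and Valiant (1988) proved that distribution-free proper learning of $k$-term DNF is NP-hard for $k\ge2$. Blum and Singh (1990) extended this to $\{g\}\circ\mathscr T_n^k$ for every symmetric $g$ except AND, NAND, and the constants, and they learned $\mathscr F_{k\text{-term}}$ with general DNF hypotheses. Under $q$-bounded distributions, algorithms for $k$-term DNF were given by Flammini *et al.* (1992) and, from positive examples alone, by Liśkiewicz *et al.* (2017). Sakai, Takimoto, and Maruoka (1999) introduced $p$-smooth distributions and proved that $\mathscr F_{k\text{-term}}$ is properly learnable under them in time
$$O\bigl(n^{k^32^k+1}\,\varepsilon^{-1}p^{-(k+1)}\ln(n/\delta)\bigr).$$
Their proof restricts $g$ to a downward closed domain and expands it as an XOR of nested monotone functions (their Expansion Lemma). It recovers a conjunction of target terms for each minimal vector of each layer of the expansion, builds $k$ terms from these conjunctions (their Selection Lemma), and verifies that the new terms preserve the layers.

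In this paper we replace the expansion, the layers, and the reconstruction by a counting argument. The theorem at the end of Section 4 states that, for every nonempty $\mathscr G\subseteq\mathscr G_k$, the class $\mathscr G\circ\mathscr T_n^k$ is properly learnable under $p$-smooth distributions in time
$$O\bigl(n^{k^22^{k-1}+1}\,\varepsilon^{-1}p^{-k}\ln(2n/\delta)\bigr).$$
The case $\mathscr G=\mathscr G_k$ gives the theorem of Sakai *et al.*

Several ingredients come from their paper: switching off unwanted terms by a short guessed term, taking the literals common to the remaining examples, discarding guessed literals afterwards, and testing a list of candidates. Our Lemma 2 is a variant of their Lemma 7, and our Lemma 3 is their Lemma 8. Both are proved below. A related way of isolating a term appears in the "seeds" of Hellerstein *et al.* (2011). Our contribution is to drive the elimination by the errors of the current hypothesis and to bound its length by counting blocks.

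An example shows the idea. Let $f=t_1\wedge\overline{t_2}$, where $t_1=x_1x_2x_3$ and $t_2=x_3x_4x_5$. We keep a hypothesis $s_1\wedge\overline{s_2}$, where $s_1$ and $s_2$ initially contain all $2n$ literals. It is then wrong on every positive vector. The positive vectors with $x_4=0$ are exactly those satisfying $x_1x_2x_3\bar x_4$, and under a smooth distribution enough of them will have no other literal in common. Discarding the guessed literal $\bar x_4$, we shorten $s_1$ to $x_1x_2x_3$. The hypothesis is now wrong on the negative vectors satisfying $s_1$. Their common literals shorten $s_2$ to $x_1x_2x_3x_4x_5$. At this point the hypothesis equals $f$, although $s_2\ne t_2$.

The Venn diagram of $t_1$ and $t_2$ divides the literals into four blocks: $\{x_1,x_2\}$, $\{x_3\}$, $\{x_4,x_5\}$, and the rest. Each step deleted whole blocks. We shall show that such a step is available whenever the error is large. Each of the $k$ terms has at most $2^{k-1}$ blocks to lose, so $k2^{k-1}$ steps suffice, and the learner can afford to try every sequence of that length.

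## 2. PRELIMINARIES

Throughout, $k\ge1$ is a constant, on which the constants in $O(\cdot)$ may depend, and $[k]=\{1,\dots,k\}$. Let $\Lambda$ be the set of the $2n$ literals. We identify a term with its set of literals $u\subseteq\Lambda$, and write $\langle u\rangle$ for the set of vectors in $\{0,1\}^n$ that satisfy it. Thus $\langle u\cup u'\rangle=\langle u\rangle\cap\langle u'\rangle$, the term $\emptyset$ is TRUE, and $\Lambda$ is FALSE. A term is satisfiable if and only if it contains no literal together with its negation. For a set $V$ of vectors, $\operatorname{com}(V)$ is the set of literals true on all of $V$, with $\operatorname{com}(\emptyset)=\Lambda$.

For a tuple of terms $T=(t_1,\dots,t_k)$, a vector $v$, and a set $I\subseteq[k]$, put
$$T(v)=\{i\mid v\in\langle t_i\rangle\},\qquad t_I=\bigcup_{i\in I}t_i .$$
Then $v\in\langle t_I\rangle$ if and only if $I\subseteq T(v)$. We use $S(v)$ and $s_I$ in the same way for a tuple $S=(s_1,\dots,s_k)$. We regard $g\in\mathscr G_k$ as a function on the subsets of $[k]$, so that $(g\circ T)(v)=g(T(v))$.

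Let $f$ be the target and $D$ a distribution on $\{0,1\}^n$. For $b\in\{0,1\}$, let $D_b$ be $D$ conditioned on $f^{-1}(b)$. As in Sakai *et al.* (1999), the learner has two oracles, which return independent examples from $D_1$ and from $D_0$. We assume that both distributions exist. Under a smooth distribution this excludes only the trivial case of a constant target.

**Definition 1.** An algorithm *properly learns* a class $\mathscr F$ under a class of distributions $\mathscr D$ if the following holds for all $f\in\mathscr F$, $D\in\mathscr D$, and $0<\varepsilon,\delta<1$. Given $n,\varepsilon,\delta$ and the two oracles, it runs in time polynomial in $n,1/\varepsilon,1/\delta$ and, with probability at least $1-\delta$, returns $h\in\mathscr F$ with $D(h\ne f)<\varepsilon$.

Put $\operatorname{err}_b(h)=D_b(h\ne b)$. Since $D(h\ne f)$ is a convex combination of $\operatorname{err}_0(h)$ and $\operatorname{err}_1(h)$, it suffices to make both smaller than $\varepsilon$.

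**Definition 2** (Sakai *et al.*, 1999). Let $0<p\le1$. The distribution $D$ is *$p$-smooth* if $D(v)\ge pD(v')$ whenever $v$ and $v'$ differ in exactly one coordinate.

As in their paper, the learner knows $p$, and $1/p$ may grow polynomially with $n$. The only result we use without proof is the Chernoff bound.

**Lemma 1** (see Kearns *et al.*, 1987). *Let $Y$ count the successes in $m$ independent trials, each with success probability $q'$, and let $0\le q,\gamma\le1$. If $q'\ge q$, then $\Pr[Y\le(1-\gamma)qm]\le e^{-\gamma^2qm/2}$. If $q'\le q$, then $\Pr[Y\ge(1+\gamma)qm]\le e^{-\gamma^2qm/3}$.*

## 3. LEARNING ALGORITHM

Fix a nonempty class $\mathscr G\subseteq\mathscr G_k$ and a target $f=g\circ T$ with $g\in\mathscr G$. The algorithm rests on the following observation. After a few literals are added to a known term $u$, the label alone tells whether a certain conjunction of target terms is satisfied.

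**Lemma 2** (Isolation Lemma). *Let $u$ be a term, $v\in\langle u\rangle$, and $b=f(v)$. There are a vector $z$, with $I=T(z)$ contained in $T(v)$, and a term $r$ of at most $k-|I|$ literals such that*
$$z\in\langle u\cup r\rangle\cap f^{-1}(b)=\langle u\cup t_I\cup r\rangle .$$

*Proof.* Consider the vectors $z\in\langle u\rangle$ with $f(z)=b$ and $T(z)\subseteq T(v)$. The vector $v$ is one of them. Choose one for which $I=T(z)$ is minimal under inclusion. For each $j\notin I$, pick a literal of $t_j$ that is false on $z$, and put its negation into $r$. Then $|r|\le k-|I|$ and $z\in\langle u\cup r\rangle$.

Every $w\in\langle u\cup r\rangle$ has $T(w)\subseteq I$. For such $w$, the minimality of $I$ and the equality $g(I)=b$ give
$$f(w)=b\iff T(w)=I\iff w\in\langle t_I\rangle. \qquad ∎$$

Let $E_0$ and $E_1$ be samples of negative and positive examples. A *step* on a tuple $S=(s_1,\dots,s_k)$ is specified by an index $i\in[k]$, a label $b$, a set $U\subseteq[k]$, a term $r$ of at most $k-1$ literals, and a subset $\rho\subseteq r$. It performs the replacement
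$$s_i\ \leftarrow\ s_i\cap\Bigl(\operatorname{com}\bigl(E_b\cap\langle s_U\cup r\rangle\bigr)\setminus\rho\Bigr)$$
and leaves the other terms unchanged. The algorithm, shown in Fig. 1, tries all sequences of at most $L$ steps and tests the results. Its parameters are
$$L=k2^{k-1},\qquad N=2^{2^k}(20n)^{kL},\qquad \beta=\frac\varepsilon2\Bigl(\frac p6\Bigr)^k,\qquad m=\Bigl\lceil\frac3\beta\ln\frac{4N}\delta\Bigr\rceil .$$

```
Algorithm ELIMINATE(n, ε, δ, p):
begin
  for b = 0, 1 draw a sample E_b of m examples from D_b;
  List ← { (Λ, ..., Λ) };
  repeat L times
    add to List the result of every step on every tuple
      that was in List at the start of this round;
  H ← { g' ∘ S | g' ∈ 𝒢, S ∈ List };
  for b = 0, 1 draw a fresh sample E'_b of m examples from D_b;
  output any h ∈ H that makes fewer than 3εm/4 mistakes
    on each of E'_0 and E'_1 (if there is none, output any h ∈ H)
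end.
```

**FIG. 1.** Algorithm ELIMINATE.

A pair $(r,\rho)$ is described by at most $k-1$ literals, each marked as inside or outside $\rho$. Hence there are at most $k2^{k+1}(4n+1)^{k-1}<(20n)^k$ steps on a given tuple. Each round multiplies the length of the list by at most $(20n)^k$, and so $|H|\le N$.

## 4. CORRECTNESS

Let $D$ be $p$-smooth. Smoothness enters the proof only through the next lemma.

**Lemma 3.** *If the term $u\cup r$ is satisfiable, then $D(\langle u\cup r\rangle)\ge(p/2)^{|r|}D(\langle u\rangle)$.*

*Proof.* By induction it suffices to treat $r=\{y\}$ with $y\notin u$. Satisfiability gives $\bar y\notin u$. Flipping the variable of $y$ is therefore a bijection from $\langle u\cup\{\bar y\}\rangle$ to $\langle u\cup\{y\}\rangle$. Thus $D(\langle u\rangle)\le(1+1/p)\,D(\langle u\cup\{y\}\rangle)$, and $1+1/p\le2/p$. ∎

Put two literals in the same *block* if they belong to exactly the same terms among $t_1,\dots,t_k$. There are at most $2^k$ blocks. Each $t_i$ is a union of blocks, and at most $2^{k-1}$ blocks lie outside it. Call a tuple $S$ *admissible* if each $s_i$ is a union of blocks and contains $t_i$.

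**Lemma 4.** *With probability at least $1-\delta/2$, some $h\in H$ has $\operatorname{err}_0(h)\le\varepsilon/2$ and $\operatorname{err}_1(h)\le\varepsilon/2$.*

*Proof.* Consider the terms $u$ that consist of a union of blocks and at most $k$ further literals. This family does not depend on the samples, and it has at most $2^{2^k}(2n+1)^k\le N$ members. So, except with probability at most $2Ne^{-\beta m}\le\delta/2$,
$$E_b\cap\langle u\rangle\ne\emptyset\quad\text{for every label $b$ and every such $u$ with }D_b(\langle u\rangle)\ge\beta. \tag{1}$$
Assume (1). We prove the following claim.

> If $S$ is admissible and $\operatorname{err}_b(g\circ S)>\varepsilon/2$ for some $b$, then some step strictly shrinks a term of $S$ and leaves the tuple admissible.

The claim implies the lemma. The initial tuple $(\Lambda,\dots,\Lambda)$ is admissible, and each application of the claim deletes from some $s_i$ at least one block outside $t_i$. This can happen at most $k2^{k-1}=L$ times. The list therefore contains a tuple $S$ for which both errors of $g\circ S$ are at most $\varepsilon/2$.

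To prove the claim, note that $S(v)\subseteq T(v)$ for every $v$, because $t_i\subseteq s_i$ for every $i$. So the pair $(S(v),T(v))$ takes at most $3^k$ values. Hence there are $U\subseteq J$ with $g(U)\ne g(J)=b$ such that
$$C=\{v\mid S(v)=U,\ T(v)=J\}\quad\text{satisfies}\quad D_b(C)\ge\frac{\varepsilon}{2\cdot3^k}.$$
Apply Lemma 2 to the term $s_U$ and any vector of $C$. We obtain $z$, $I=T(z)\subseteq J$, and $r$. Putting $c=s_U\cup t_I$, we have $C\subseteq\langle c\rangle$ and
$$z\in\langle s_U\cup r\rangle\cap f^{-1}(b)=\langle c\cup r\rangle. \tag{2}$$
Moreover $U\subseteq S(z)\subseteq I$ and $g(U)\ne b=g(I)$, so there is an index $i\in I\setminus U$. In particular $|r|\le k-1$.

Let $V=E_b\cap\langle s_U\cup r\rangle$. We show that $\operatorname{com}(V)=c\cup r$. By (2), $V=E_b\cap\langle c\cup r\rangle$, so $\operatorname{com}(V)$ contains $c\cup r$. Now take a literal $y\notin c\cup r$. Since $c\cup r$ is satisfiable, so is $u=c\cup r\cup\{\bar y\}$, and Lemma 3 gives
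$$D(\langle u\rangle)\ge(p/2)^kD(\langle c\rangle)\ge(p/2)^kD(C).$$
Both $\langle u\rangle$ and $C$ lie in $f^{-1}(b)$, so dividing by $D(f^{-1}(b))$ yields $D_b(\langle u\rangle)\ge(p/2)^kD_b(C)\ge\beta$. As $c$ is a union of blocks, (1) provides an example in $E_b\cap\langle u\rangle$. This example belongs to $V$ and falsifies $y$, as required.

The step specified by $i,b,U,r$ and $\rho=r\setminus c$ therefore replaces $s_i$ by $s_i\cap c$. The new term is a union of blocks, and it contains $t_i$ because $i\in I$. It is strictly smaller than $s_i$: the vectors of $C$ satisfy $c$, but they do not satisfy $s_i$, because $i\notin U$. This proves the claim. ∎

It remains to check the final test and the running time.

**Theorem.** *Fix $k\ge1$ and a nonempty $\mathscr G\subseteq\mathscr G_k$. For every target $f\in\mathscr G\circ\mathscr T_n^k$ and every $p$-smooth $D$, Algorithm* ELIMINATE *outputs $h\in\mathscr G\circ\mathscr T_n^k$ such that $D(h\ne f)<\varepsilon$ with probability at least $1-\delta$. It uses $O(\varepsilon^{-1}p^{-k}\ln(2n/\delta))$ examples and runs in time*
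$$O\bigl(n^{k^22^{k-1}+1}\,\varepsilon^{-1}p^{-k}\ln(2n/\delta)\bigr).$$
*In particular, $\mathscr F_{k\text{-term}}$ is properly learnable under $p$-smooth distributions whenever $1/p$ is bounded by a polynomial in $n$.*

*Proof.* Every member of $H$ lies in $\mathscr G\circ\mathscr T_n^k$. Condition on $E_0$ and $E_1$, which fixes $H$, and consider $h\in H$ and a label $b$. Lemma 1 gives two bounds.

- If $\operatorname{err}_b(h)\le\varepsilon/2$, then $h$ makes at least $3\varepsilon m/4$ mistakes on $E'_b$ with probability at most $e^{-\varepsilon m/24}$.
- If $\operatorname{err}_b(h)\ge\varepsilon$, then $h$ makes fewer than $3\varepsilon m/4$ mistakes on $E'_b$ with probability at most $e^{-\varepsilon m/32}$.

Since $\beta\le\varepsilon/12$, we have $m\ge(36/\varepsilon)\ln(4N/\delta)$, so both bounds are at most $\delta/(4N)$. There are at most $2N$ pairs $(h,b)$, and at most one case applies to each. Hence, with probability at least $1-\delta/2$, none of these events occurs.

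Together with Lemma 4, this shows that with probability at least $1-\delta$ some hypothesis passes the test, and every hypothesis that passes has both errors below $\varepsilon$. The output then satisfies $D(h\ne f)<\varepsilon$.

The algorithm draws $4m=O(\varepsilon^{-1}p^{-k}\ln(2n/\delta))$ examples. It performs at most $N$ steps and tests at most $N$ hypotheses, each in time $O(nm)$. Since $N=O(n^{k^22^{k-1}})$, the time bound follows. ∎
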